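# Computational barriers in active clustering with bandit feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Active Clustering Problem (ACP), a learner pulls $N$ arms with $d$-dimensional Gaussian feedback. It must recover a hidden partition into $K$ groups, each holding a fraction at least $\theta$ of the arms. Thuot, Carpentier, Giraud and Verzelen showed that the computation-information gap of batch clustering vanishes in this problem. We determine when and why it vanishes. (i) In any mixture model, an adaptive strategy with budget $T$ and at most $m$ pulls per arm yields a batch algorithm that partially recovers the groups from about $T/m$ items, observed about $m$ times each. (ii) At unit signal-to-noise ratio and for $m\ll\sqrt d$, the optimal budget is $N+\sqrt{dKN}+d/(\theta m)$. In high dimension and under a planted clique conjecture, the optimal polynomial-time budget is $N+\sqrt{dKN}+d/(\theta^2m)$. Both rates are tight up to $N^{o(1)}$ factors whenever the cap $m$ allows them. (iii) The same rates hold with unlimited pulls if the arms of a group differ by random effects of variance $1/m$.

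## 1 Introduction

We study the **Active Clustering Problem (ACP)** of [20, 16]. Each of $N$ items, or arms, has an unknown mean in $\mathbb R^d$, and these means take $K$ distinct values. A learner selects one item at a time and receives a noisy copy of its mean. It must recover the partition of the items with a small budget, that is, with few observations. We normalize both the noise variance and the minimal distance between distinct means to one.

High-dimensional batch clustering is believed to have a computation-information gap [10, 6]. The ACP behaves differently. For groups of comparable sizes, Thuot, Carpentier, Giraud and Verzelen [16] proved that the optimal budget is, up to logarithms,

$$T_0:=N+\sqrt{dKN},$$

and that their polynomial-time algorithm ACB attains it. They concluded that repeated active sampling breaks a computational barrier, and suggested that it may do so elsewhere.

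**Limited repetition.** ACB has two resources that a batch algorithm lacks. It samples adaptively, and it pulls a few arms about $\sqrt{dN/K}$ times each. The second resource is fragile. In the motivating application the items are customers, who cannot be queried indefinitely. Moreover, two customers of one group are not identical, so measuring one of them ever more precisely soon stops being useful. We will see that both limitations amount to a cap $m$ on the number of pulls per arm. This leads to two questions.

1. Can adaptivity alone get around a computational barrier of batch clustering?
2. How does the optimal budget depend on $m$, with and without a constraint on running time?

The usual evidence for hardness concerns a fixed data set. An adaptive strategy can instead look briefly at every arm and then concentrate on the promising ones. Handing it all $Nm$ observations in advance proves nothing, because in the regime of interest that batch problem is easy.

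**Contributions.** We answer both questions.

1. We prove a reduction that makes no assumption on the distributions (Theorem 3.2). A strategy with budget $T$ and cap $m$ yields a batch algorithm that finds a set strongly correlated with the partition. It needs only about $T/m$ items and about $m$ samples of each. Thus a batch barrier at that size applies to every adaptive strategy.

2. For $m\ll\sqrt d$ we obtain, up to $N^{o(1)}$ factors,
$$T^*\approx T_0+\frac{d}{\theta m},\qquad T_{\rm poly}\approx T_0+\frac{d}{\theta^2m},\tag{1}$$
where $\theta$ is the minimal group proportion. Here $T^*$ is the optimal budget and $T_{\rm poly}$ is the optimal polynomial-time budget. When a formula exceeds $Nm$ by a power of $N$, no corresponding strategy exists. The lower bound on $T_{\rm poly}$ assumes the $k$-part bipartite planted clique conjecture [3]. The matching upper bound covers the whole high-dimensional regime $dK\ge N$, and every other regime with $m\gg\sqrt K$. For $m\gg\sqrt d$, the budget of ACB is attainable in polynomial time.

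3. The same results hold without any cap when each arm carries a Gaussian random effect of variance $1/m$ (Proposition 2.3). So the gap returns even under unlimited adaptive sampling.

**Related literature in clustering.** The batch barrier was predicted in [10] and supported by low-degree lower bounds in [6]. Reductions from planted clique to statistical problems were developed in [2, 12, 4, 3]. Our batch hardness lemma (Lemma A.3) is a version of the reduction of Brennan and Bresler [3] to imbalanced Gaussian mixtures, and we claim no novelty for it. Spectral projection goes back to [19]. The scheme of projecting, clustering well-sampled items, and classifying the others appears in [8] for mixed regression, with a similar $\sqrt K$ condition.

**Sequential literature related to ACP.** Later work treats coordinate-wise feedback [7], kernel embeddings [17] and discrete distributions [9]. Heterogeneous items with binary feedback are studied in [1]. The lower bounds in this line of work are information-theoretic, as are general tools for adaptive sampling such as [15]. For planted clique with few edge queries, [13, 14] give computational lower bounds against non-adaptive algorithms. We know of no earlier computational lower bound against adaptive strategies for the ACP. Our reduction hashes many arms onto few items, a device reminiscent of domain extension for pseudorandom functions [11].

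**Outline.** Section 2 defines the model. Section 3 states the lower bounds, Section 4 presents the algorithms, and Section 5 discusses the results. The proofs are in the appendices.

## 2 Setting and notation

**The sequential and active setting.** An environment assigns a mean $\mu_a\in\mathbb R^d$ to each arm $a\in[N]$. A pull of $a$ returns an independent $\mathcal N(\mu_a,I_d)$ vector.

**Assumption 2.1 (Hidden partition).** The means take exactly $K\geq 2$ values $\mu(1),\dots,\mu(K)$, called centers, at pairwise distances at least $1$. Each group $G_k^*=\{a:\mu_a=\mu(k)\}$ has at least $\theta N$ arms.

Let $\mathcal E$ be the set of such environments. A strategy knows the parameters. It chooses its pulls and its stopping time from past observations and private randomness, and then returns a partition. It has *cap* $m$ if it never pulls an arm more than $m$ times. It is *$\delta$-PAC* if it returns $G^*$ with probability at least $1-\delta$ in every environment of $\mathcal E$. We fix $\delta=1/20$. Its *budget* is the supremum over $\mathcal E$ of the expected number of pulls. We write $T^*$ for the optimal budget of a $\delta$-PAC strategy with cap $m$.

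**Remark 2.2.** Suppose that the noise variance is $\sigma^2$, the separation is $\Delta$, and $u=\sigma^2/\Delta^2$ is an integer. After rescaling, an average of $u$ pulls is one pull of our model. Conversely, one pull can be split into $u$ by (A.2) below. Caps and budgets are therefore multiplied by $\sigma^2/\Delta^2$, up to rounding.

**Asymptotics and running time.** We let $N\to\infty$, with each of $d,m,K,1/\theta$ of the form $N^{c+o(1)}$ for some $c\ge0$. We write:

- $A\lesssim B$ if $A\le N^{o(1)}B$, and $A\approx B$ if $A\lesssim B\lesssim A$;
- $A\ll B$ if $A\le N^{-\epsilon}B$ for a fixed $\epsilon>0$ and all large $N$.

We always assume $m\gg1$ and $\theta N\gg1$, and we set $L=\log N$. Parameter sequences are efficiently computable. Real arithmetic and Gaussian sampling have unit cost.

The statement $T_{\rm poly}\lesssim B$ means that some polynomial-time $\delta$-PAC strategy with cap $m$ has budget $\lesssim B$. The statement $T_{\rm poly}\gtrsim B$ means that none has budget $\ll B$.

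**Random effects.** In this variant there is no cap. The pulls of arm $a$ have mean $\mu_a+\xi_a$, where the $\xi_a\sim\mathcal N(0,I_d/m)$ are independent and drawn once. The target is still $G^*$.

**Proposition 2.3.** *A strategy with budget $T$ in the random-effects model can be run in the original model with cap $m$ and budget at most $T$. A strategy with cap $m/2$ and budget $T$ can be run in the random-effects model with budget at most $2T$. Both simulations preserve the error probability and polynomial running time.*

Hence all our bounds on budgets apply to both models.

**Hardness assumption.** We use the following form of [3, Conjecture 2.3].

**Assumption 2.4 ($k$-part bipartite planted clique).** Divide the rows of an $n\times d$ binary matrix into $k_1$ known blocks of equal size. Under the null, the entries are independent fair bits. Under the alternative, one uniform row per block and a uniform set of $k_2$ columns are chosen, and the resulting submatrix is set to $1$. Suppose that $n$ and $d$ are polynomially related, $k_1\le n^{1/2-\epsilon}$ and $k_2\le d^{1/2-\epsilon}$, for a fixed $\epsilon>0$. Then no polynomial-time test has both errors tending to zero.

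The *ordinary planted clique conjecture* is the same statement for a clique of size at most $n^{1/2-\epsilon}$ planted in $G(n,1/2)$.

## 3 Lower bounds on the budget

**Theorem 3.1.** *Assume $\theta\le1/(4K)$ and $m\ll\sqrt d$.*

*(a) We have $T^*\gtrsim T_0+d/(\theta m)$.*

*(b) Under Assumption 2.4, $T_{\rm poly}\gtrsim T_0+d/(\theta^2m)$.*

*(c) Under the ordinary planted clique conjecture, if $\theta\approx d^{-1/2}$ and $N\gtrsim d$, then $T_{\rm poly}\gtrsim d^{3/2}$.*

The term $T_0$ comes from [16, Theorem 3.1]. That theorem bounds the budget below by a constant times $T_0$ for $N\ge2K\ge4$ and $\delta<1/12$, even without a cap, and its proof applies to Gaussian arms. The other terms are new.

A strategy with cap $m$ has budget at most $Nm$. So (a) rules out all strategies when $m\ll\sqrt{d/(\theta N)}$, and (b) rules out polynomial-time strategies when $m\ll\sqrt{d/(\theta^2N)}$.

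The proof rests on a general reduction. Consider $n$ items with distributions $P_1,\dots,P_n$ on an arbitrary space. They are partitioned into at least two groups, and items of one group have the same distribution. Call $W\subset[n]$ a **cut** if some nonempty union of groups $U$ satisfies

$$W\subset U,\qquad |U|\le\min(2|W|,\,n/2).$$

Finding a cut is a form of weak recovery. Indeed, the centered and normalized indicator of a cut has squared projection at least $|W|/|U|-|W|/n\ge1/4$ on the span of the group indicators. For a random direction and $K$ groups, this quantity is about $K/n$.

**Theorem 3.2 (From adaptive to batch).** *Let $h:[N]\to[n]$ be uniformly random, and give arm $a$ the distribution and the group of item $h(a)$. Let $\pi$ be a strategy with cap $m$ that makes at most $T$ pulls and recovers the partition of these arms with probability $q$. Set*

$$\ell=\Big\lceil\max\Big(\frac{8T}{n},\ 64\,m\lceil\log_2n\rceil^2\log(2nNT)\Big)\Big\rceil .$$

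*There is an algorithm that receives $\ell$ independent samples of each item and returns a cut with probability at least $q-ne^{-N/n}-1/N$. It does not know the $P_i$, and it runs $\pi$ once with polynomial overhead.*

The theorem also covers groups of asymptotically equal sizes.

**Corollary 3.3.** *Let $\theta=0.9/K$ and $m\ll\sqrt d$. Suppose that a polynomial-time $\delta$-PAC strategy with cap $m$ has budget $\ll dK^2/m$. Then there are $n\gg K$ and $s\ll\min(\sqrt d,\sqrt{dK^2/n})$ with the following property. Given $n$ draws from any uniform mixture of $K$ standard Gaussians with squared separation at least $s$, a polynomial-time algorithm finds a cut with probability at least $3/4$.*

For $d\ge n$, this separation lies below the batch barrier of [6].

*Sketch of proof.* To simulate $\pi$, we answer each pull of arm $a$ with an unused sample of item $h(a)$. The simulation is exact until some item runs out of samples. The strategy cannot tell apart two items of one group, so their samples are used at nearly the same speed. If an item runs out, then $\pi$ has oversampled whole groups, and the heavily used items reveal a cut. If none runs out, $\pi$ finishes and its answer gives a cut.

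For Theorem 3.1, we apply this to a batch with a rare group of proportion $2\theta$, with $n$ close to $T/m$ and squared separation $s$ close to $m$. A cut can be checked on held-out data, which gives a test for the presence of the rare group. No test exists when $\theta ns^2\ll d$. Under Assumption 2.4, no efficient test exists when $\theta^2ns^2\ll d$. Appendix A gives the full proofs.

## 4 PEC and upper bounds on the budget

Our algorithm PEC (Pilot and Extend Clustering) orders the arms uniformly at random. Write $S_n$ for the first $n$ arms. A *pilot* routine clusters $S_n$, and the routine Extend carries this partition to all arms. This follows the two-stage plan of ACB, with sets of arms in place of single representatives.

A *$t$-pass* on a set of arms pulls each of them $t$ new times and records the averages $\bar X_a$. We put $\omega=e^{\sqrt L}$, which is $N^{o(1)}$ and eventually exceeds every power of $L$. If a step cannot be carried out, PEC stops with an arbitrary answer.

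### 4.1 Warm-up: many pulls per arm

**Separate$(S,\mathcal D,t)$.** Here $\mathcal D$ is a list of unit vectors. Make a $t$-pass on $S$. Put $a$ and $a'$ together if and only if $\sqrt t\,|\langle\bar X_a-\bar X_{a'},e\rangle|\le2L$ for all $e\in\mathcal D$.

**Pairwise pilot.** Make a $t$-pass on $S_n$ and let $\mathcal D$ consist of the normalized differences $\bar X_a-\bar X_{a'}$. Return Separate$(S_n,\mathcal D,t)$.

**Extend.** Starting from a partition of $S_n$ into $K$ groups, repeat the following until $n=N$.

1. Estimate each center from $J=\lfloor\min(\theta nt/2,\sqrt{dN/K})\rfloor$ new pulls of its arms in $S_n$, with at most $t$ pulls per arm.
2. Let $\mathcal D$ consist of the normalized differences of these estimates.
3. Replace $n$ by $\min(2n,N)$ and run Separate$(S_n,\mathcal D,t')$, where $t'=\lceil300L^2(1+d/J)\rceil$.

### 4.2 Main algorithms

When $m\ll\sqrt d$, two arms can no longer be compared directly, and we need other pilots.

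**Spectral pilot.** Make a $t$-pass on $S_n$ and form the matrix $Y$ with rows $\sqrt t\bar X_a$. Run the Pairwise pilot on new observations, projected onto the top $K$ right singular vectors of $Y$.

**Scan pilot.** This routine is not efficient. It searches over sets of $b$ arms for useful directions, one distance scale at a time. Let $\mathcal U$ be the family of ordered pairs $u=(A,B)$ of disjoint $b$-subsets of $S_n$. Initialize $\mathcal D$ as in the Pairwise pilot, and set $R=\omega\sqrt d$ and $g=L^3$. While $R\ge\sqrt t$, do the following.

1. Make a $t$-pass. Let $\Gamma$ be the set of pairs $(a,a')$ with $\sqrt t\,|\langle\bar X_a-\bar X_{a'},e\rangle|<g-2L$ for all $e\in\mathcal D$.
2. Make two more $t$-passes. From the first, compute $\hat v_u=\frac{\sqrt t}{b}(\sum_{a\in A}\bar X_a-\sum_{a\in B}\bar X_a)$ for all $u\in\mathcal U$. From the second, compute $\hat v'_u$ in the same way, and put $e_u=\hat v'_u/\|\hat v'_u\|$.
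3. Call $u=(A,B)$ *active* if $A\times B\subset\Gamma$ and $\langle\hat v_u,\hat v'_u\rangle\ge R^2/5$. Find $\mathcal W\subset\mathcal U$ of size at most $K^2$ such that every active $u$ has $\langle\hat v_u,e_w\rangle\ge L^3$ for some $w\in\mathcal W$.
4. Add $\{e_w:w\in\mathcal W\}$ to $\mathcal D$. Replace $R$ by $R/2$ and $g$ by $g-4L$.

Finally, return Separate$(S_n,\mathcal D,t)$.

The parameters are as follows.

| Pilot | $t$ | $n$ |
|---|---|---|
| Pairwise | $\lceil\omega\sqrt d\rceil$ | $\lceil\omega/\theta\rceil$ |
| Spectral | $\lfloor m/\omega\rfloor$ | $\lceil\omega d/(\theta t)^2\rceil$ |
| Scan | $\lfloor m/\omega\rfloor$ | $\lceil2b/\theta\rceil$, with $b=\lceil\omega d/t^2\rceil$ |

**Theorem 4.1.** *In each case below, PEC has cap $m$ for large $N$, and its error probability tends to zero uniformly over $\mathcal E$.*

*(a) If $m\gg\sqrt d$, the Pairwise pilot gives polynomial time and budget $\lesssim T_0+\sqrt d/\theta$.*

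*(b) If $\max\big(\sqrt K,\sqrt{d/(\theta^2N)}\big)\ll m\ll\sqrt d$, the Spectral pilot gives polynomial time and budget $\lesssim T_0+d/(\theta^2m)$.*

*(c) If $\sqrt{d/(\theta N)}\ll m\ll\sqrt d$, the Scan pilot gives budget $\lesssim T_0+d/(\theta m)$.*

When $dK\ge N$, we have $d/(\theta^2N)\ge K$, so the condition $m\gg\sqrt K$ in (b) is automatic.

## 5 Discussion

**Optimality of PEC.** Theorems 3.1 and 4.1 together give (1). Consider the almost balanced, high-dimensional case $\theta=1/(4K)$, $dK\ge N$, $K\gg1$. As soon as $m\gg\sqrt{dK/N}$, the cap has no statistical cost: $T^*\approx\sqrt{dKN}$. Under Assumption 2.4, the threshold at which polynomial-time strategies reach this budget is

$$m_*=\min\Big(\sqrt d,\ \sqrt{dK^3/N}\Big).$$

They reach it if $m\gg m_*$, and they do not if $m\ll m_*$. For example, $d=N$ and $K=N^{0.4}$ give the following picture.

| $m=N^\beta$ | $T^*$ | $T_{\rm poly}$ |
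|---|---|---|
| $0<\beta<0.2$ | no strategy | no strategy |
| $0.2<\beta<0.4$ | $N^{1.2}$ | no strategy |
| $0.4<\beta<0.5$ | $N^{1.2}$ | $N^{1.8-\beta}$ |
| $\beta>0.5$ | $N^{1.2}$ | $N^{1.2}$ |

The polynomial-time budget starts at the uniform-sampling value $\sqrt{dK^2N}=N^{1.4}$ and decreases to $N^{1.3}$. It then drops discontinuously at $m=\sqrt d$.

The ordinary planted clique conjecture already gives a gap. Take $K=2$, $\theta=d^{-1/2}$, $N=d^{1.1}$ and $m=d^{0.48}$. Then $T^*\approx d^{1.1}$, while $d^{1.5}\lesssim T_{\rm poly}\lesssim d^{1.52}$.

**Further comparison with [16].** The absence of a gap in [16] comes from the ability to measure single arms precisely. With random effects of variance $\tau^2$ per coordinate, we have $m=1/\tau^2$. The budget of ACB therefore remains attainable when $\tau^2\ll d^{-1/2}$. For $d^{-1/2}\ll\tau^2\ll1$, the additional cost is $d\tau^2/\theta$ without a time constraint and at least $d\tau^2/\theta^2$ in polynomial time.

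**Comparison to batch clustering.** Theorem 3.2 turns an active strategy into a batch algorithm, and Extend turns a batch algorithm into an active strategy. Since Theorem 3.2 holds for arbitrary distributions, it applies to other mixture models as well. Whenever finding a cut from $n$ items with $m$ samples each is hard, strategies with a slightly smaller cap need a budget of about $nm$.

**Conclusion and limitations.** The computational bounds are conditional, and the rates are tight only up to $N^{o(1)}$ factors. The planted clique reduction needs $\theta\le1/(4K)$. For equal group sizes, Corollary 3.3 reduces hardness to batch weak recovery instead. Our algorithms assume Gaussian noise and known parameters. Finally, in the low-dimensional regime $dK<N$ with $m\lesssim\sqrt K$, Theorem 3.1 still applies, but we have no matching polynomial-time algorithm.

## References

[1] K. Ariu, J. Ok, A. Proutiere, S.-Y. Yun. Optimal clustering from noisy binary feedback. arXiv:1910.06002.

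[2] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[3] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.

[4] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[5] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[6] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT, 2024.

[7] M. Graf, V. Thuot, N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209.

[8] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[9] G. Kumar, Y. Pote, J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376.

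[10] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. Allerton, 2016.

[11] L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.

[12] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

[13] J. Mardia, H. Asi, K. A. Chandrasekher. Finding planted cliques in sublinear time. arXiv:2004.12002.

[14] J. Mardia, K. A. Verchand, A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.

[15] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

[16] V. Thuot, A. Carpentier, C. Giraud, N. Verzelen. Active clustering with bandit feedback. arXiv:2406.11485.

[17] V. Thuot, S. Vogt, D. Ghoshdastidar, N. Verzelen. Nonparametric kernel clustering with bandit feedback. arXiv:2601.07535.

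[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[19] S. Vempala, G. Wang. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*, 2004.

[20] J. Yang, Z. Zhong, V. Y. F. Tan. Optimal clustering with bandit feedback. *JMLR*, 2024.

## A Proof of the lower bounds

### A.1 From adaptive to batch: proof of Theorem 3.2

Put $D=\lceil\log_2n\rceil$, $x=\log(2nNT)$ and $r=2\sqrt{mx}$. Then $\sqrt\ell\ge4Dr$.

**Step 1: the algorithm.** Draw $h$ and run $\pi$. Answer each pull of an arm $a$ with the next unused sample of item $h(a)$. The *load* $\Lambda_i(t)$ is the number of samples of item $i$ used in the first $t$ pulls.

- If $\pi$ returns a partition $\hat G$ before any load reaches $\ell$, output the smallest of the sets $h(\hat G_k)$.
- Otherwise, interrupt $\pi$ at the first time $t_*$ at which a load equals $\ell$. Define
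$$W_j=\{i:\sqrt{\Lambda_i(t_*)}\ge\sqrt\ell-2jr\},\qquad 0\le j\le D.$$
Output $W_j$ for the first $j<D$ such that $|W_{j+1}|\le2|W_j|$.

Such a $j$ exists, because $|W_0|\ge1$ and $|W_D|\le n\le2^D$.

**Step 2: loads are nearly constant on groups.** Couple this run with an ideal run, in which every item has infinitely many samples and $\pi$ is never interrupted. The two runs agree until the interruption. In the ideal run, each pull of $a$ is a fresh draw from $P_{h(a)}$, so $\pi$ is correct with probability $q$.

The law of the ideal transcript given $h$ depends on $h$ only through the groups of the arms. Condition on these groups and on the entire transcript. By Bayes' rule, the values $h(a)$ remain independent, each uniform over the items of the group of $a$. The numbers $N_a(t)\le m$ of pulls of each arm up to time $t$ are now fixed, and

$$\Lambda_i(t)=\sum_aN_a(t)\mathbf 1\{h(a)=i\}$$

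is a sum of independent variables in $[0,m]$. Its conditional mean $\lambda_i(t)$ depends on $i$ only through the group of $i$. Its variance is at most $m\lambda_i(t)$.

By Bernstein's inequality and a union bound, with probability at least $1-1/N$,

$$|\Lambda_i(t)-\lambda_i(t)|\le\sqrt{2mx\lambda_i(t)}+mx\qquad\text{for all }i\le n,\ t\le T.$$

This implies

$$\big|\sqrt{\Lambda_i(t)}-\sqrt{\lambda_i(t)}\big|\le r.\tag{A.1}$$

Indeed, $\Lambda\le(\sqrt\lambda+\sqrt{mx})^2$. The other direction is trivial if $\sqrt\lambda\le r$. If $\sqrt\lambda>r$, then $\sqrt\lambda-\sqrt\Lambda\le|\lambda-\Lambda|/\sqrt\lambda\le(\sqrt2+1/2)\sqrt{mx}\le r$.

**Step 3: the output is a cut.** Suppose that (A.1) holds, that $h$ is onto, and that the ideal run is correct. This has probability at least $q-ne^{-N/n}-1/N$.

If there is no interruption, the output is the smallest group of items, which is a cut. Otherwise, let $j$ be the chosen index and put

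$$U=\{i:\sqrt{\lambda_i(t_*)}\ge\sqrt\ell-(2j+1)r\}.$$

This is a union of groups, and (A.1) gives $W_j\subset U\subset W_{j+1}$. So $U$ is nonempty and $|U|\le2|W_j|$. Every item of $W_D$ has load at least $\ell/4$, and the loads sum to at most $T$. Hence $|U|\le|W_D|\le4T/\ell\le n/2$. ∎

### A.2 From active clustering to batch testing

We use Gaussian splitting, as in [4]. If $y\sim\mathcal N(\mu,I_d)$ and $\xi_1,\dots,\xi_k$ are independent standard Gaussian vectors with average $\bar\xi$, then

$$y/\sqrt k+\xi_j-\bar\xi,\quad 1\le j\le k,\quad\text{are i.i.d. }\mathcal N(\mu/\sqrt k,I_d).\tag{A.2}$$

Assume $\theta\le 1/(4K)$ and put $p=2\theta\le1/4$. Let $Z$ be an $n\times d$ standard Gaussian matrix. We write $\mathrm{Mix}(n,s)$ for any testing problem of the form

$$H_0:\ Y=Z,\qquad H_1:\ Y=(z-c\mathbf 1)\mu^\top+Z.$$

Here $c\in\{0,p\}$, and $(z,\mu)\in\{0,1\}^n\times\mathbb R^d$ is independent of $Z$. We require that, with probability tending to one, $|z|:=\sum_i z_i=(1+o(1))pn$ and $s\le\|\mu\|^2\le3s$.

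**Lemma A.1.** *Let $\pi$ be $\delta$-PAC with cap $m$ and budget at most $T\le Nm$. If*

$$n\ll N,\qquad pn\gg1,\qquad s\gg m+T/n,\qquad pns\gg\sqrt d,\tag{A.3}$$

*then $\mathrm{Mix}(n,s)$ has a test whose errors tend to zero. The test runs in polynomial time if $\pi$ does.*

*Proof.* We first turn $\pi$ into a strategy $\pi'$ for two groups. It creates $K-2$ artificial groups of $\lceil\theta N\rceil$ arms, with centers $(j(1+\sqrt{3s}),0,\dots,0)$ for $1\le j\le K-2$, and answers their pulls itself. This leaves $N'\ge(3/4-o(1))N$ real arms. It runs $\pi$ for at most $\lceil10T\rceil$ pulls and restricts the answer to the real arms. If $\pi$ has not finished, it answers arbitrarily. Let $\ell$ be given by Theorem 3.2 for $\pi'$. Then $\ell\lesssim m+T/n\ll s$.

Let $k=\lceil L\rceil$. By (A.2), split $Y$ into $2k$ copies with independent noise, and arrange them in $k$ pairs $(Y',Y'')$. For each pair, split every row of $Y'$ into $\ell$ samples and run the algorithm of Theorem 3.2. It returns a nonempty set $W$. Compute

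$$Q=\Big\|\sum_{i\in W}Y''_i\Big\|^2\Big/|W|.$$

Reject $H_0$ if $Q>d+L\sqrt d$ for at least one pair.

Under $H_0$, the set $W$ is independent of $Y''$, so $Q\sim\chi^2_d$. By Chebyshev's inequality, the type I error is at most $2k/L^2\to0$.

Under $H_1$, fix a typical $(z,\mu)$. The samples of item $i$ have mean $(z_i-c)\mu/\sqrt{2k\ell}$. The two possible means are at distance at least $1$ from each other and from the artificial centers. Since $\theta N\gg1$, with probability $1-o(1)$ the map $h$ sends $(1+o(1))pN'\ge\theta N$ arms to the rare group, and more than that to the other group. The full environment then lies in $\mathcal E$. By Markov's inequality, $\pi'$ is correct with probability at least $1-\delta-0.1-o(1)$. So $W$ is a cut with probability at least $0.85-o(1)$.

The only nonempty union of groups of size at most $n/2$ is $\{i:z_i=1\}$. A cut therefore lies in this set and has at least $pn/3$ elements. Given such a $W$, the statistic $Q$ is a noncentral chi-square variable with noncentrality

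$$\kappa=|W|(1-c)^2\|\mu\|^2/(2k)\gg\sqrt d.$$

It has mean $d+\kappa$ and variance $2d+4\kappa$, so it exceeds the threshold with probability $1-o(1)$. Given $(z,\mu)$, the $k$ trials are independent. Hence the type II error tends to zero. ∎

### A.3 Two bounds for batch testing

**Lemma A.2.** *If $pn\gg1$ and $pns^2\ll d$, there is a problem $\mathrm{Mix}(n,s)$ whose hypotheses have total variation distance $o(1)$.*

*Proof.* Take $c=p$ and $\mu$ uniform on $\{\pm\sqrt{s/d}\}^d$. Take $z$ independent of $\mu$, with i.i.d. Bernoulli$(p)$ entries, conditioned on the event $E=\{|z|\le2pn\}$. Note that $\mathbb P(E)\to1$.

Let $z,z'$ now be independent unconditioned copies, with events $E,E'$, and put $S=\langle z-p\mathbf 1,z'-p\mathbf 1\rangle$. The second moment of the likelihood ratio is

$$1+\chi^2=\frac{\mathbb E[\cosh(Ss/d)^d\,\mathbf 1_{E\cap E'}]}{\mathbb P(E)^2}\le\frac{\mathbb E[e^{S^2s^2/(2d)}\,\mathbf 1_{E\cap E'}]}{\mathbb P(E)^2}.$$

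On $E\cap E'$, Cauchy–Schwarz gives $|S|\le3pn$. For $y\le3pn$, Bernstein's inequality gives $\mathbb P(|S|\ge y)\le2e^{-y^2/(4pn)}$. So $V=S^2\mathbf 1_{E\cap E'}/(4pn)$ satisfies $\mathbb P(V\ge y)\le2e^{-y}$ for all $y>0$. With $\eta=pns^2/d\to0$, the numerator is at most $\mathbb Ee^{2\eta V}\le1+4\eta/(1-2\eta)$. Hence $\chi^2\to0$. ∎

**Lemma A.3 (after [3]).** *Suppose $n\le N$, $s\ll\sqrt d\ll pns$ and $p^2ns^2\ll d$. Under Assumption 2.4, some problem $\mathrm{Mix}(n,s)$ has no polynomial-time test with vanishing errors.*

*Proof.* For a small fixed $\eta>0$, set

$$k_2=\lfloor N^{-\eta}\sqrt d\rfloor,\qquad b=\Big\lceil\frac{N^{-2\eta}\sqrt d}{ps}\Big\rceil,\qquad k_1=\lceil n/b\rceil.$$

Then $pb\gg1$ and $b\le n$. The number $n_0=k_1b$ lies in $[n,2n]$, and

$$k_1^2/n_0\le2n/b^2\le2N^{4\eta}p^2ns^2/d\ll1.$$

So Assumption 2.4 applies to an $n_0\times d$ matrix with $k_1$ blocks of $b$ rows and $k_2$ planted columns. We transform this matrix in two steps.

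**Step 1: from bits to Gaussians** [12, 4]. Let $\alpha=1/L$, and let $Q_1$ be $\mathcal N(\alpha,1)$ conditioned on $(-\infty,L/4]$. Its density with respect to $\mathcal N(0,1)$ is at most $2$. So $Q_0=2\mathcal N(0,1)-Q_1$ is a probability measure. Both measures can be sampled by rejection. Replace each entry $j\in\{0,1\}$ by an independent draw from $Q_j$.

A fair bit becomes exactly $\mathcal N(0,1)$. A planted entry becomes $\mathcal N(\alpha,1)$ up to total variation $e^{-\Omega(L^2)}$. Up to total variation $o(1)$, the new matrix $X$ is standard Gaussian noise, plus $\alpha$ on the planted submatrix if there is one.

**Step 2: spreading the planted rows** [3]. Put $\lambda^2=\alpha^2k_2/s\approx N^\eta pb$. For each block $j$, draw a $b\times b$ matrix $R_j$ with i.i.d. entries distributed as Bernoulli$(p)-p$. By Lemma D.3, with probability $1-o(1)$ all these matrices satisfy $\|R_j\|\le L\sqrt{pb}\le\lambda$. On this event, replace the block $X_j$ by

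$$\lambda^{-1}R_jX_j+(I-\lambda^{-2}R_jR_j^\top)^{1/2}Z_j,$$

where $Z_j$ is a fresh standard Gaussian matrix. Keep the first $n$ rows of the result.

Given the $R_j$, the noise is again standard Gaussian. Under the alternative, let $i_j$ be the planted row of block $j$, and let $C$ be the set of planted columns. The mean of block $j$ is column $i_j$ of $R_j$ multiplied by $\mu^\top$, where $\mu=(\alpha/\lambda)\mathbf 1_C$ and $\|\mu\|^2=s$. That column has i.i.d. Bernoulli$(p)-p$ entries.

Up to total variation $o(1)$, we have mapped the two hypotheses of Assumption 2.4 to those of a problem $\mathrm{Mix}(n,s)$ with $c=p$. ∎

### A.4 Proof of Theorem 3.1 and Corollary 3.3

**Parts (a) and (b).** Let $j=1$ for (a) and $j=2$ for (b). Suppose that a $\delta$-PAC strategy with cap $m$, polynomial-time if $j=2$, has budget $\ll d/(\theta^jm)$. For some $\epsilon>0$, its budget is then at most

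$$T=\min\big(Nm,\ N^{-\epsilon}d/(\theta^jm)\big).$$

We may assume $T\ge\sqrt d/\theta$. Otherwise, replace $T$ by $\sqrt d/\theta$ and $m$ by $\max(m,\lceil\sqrt d/(\theta N)\rceil)$. The strategy respects these larger bounds. Since $\theta N\gg1$, we still have $m\ll\sqrt d$, $T\le Nm$ and $T\ll d/(\theta^jm)$.

For a small fixed $\gamma>0$, take

$$n=\lceil N^{-\gamma}T/m\rceil,\qquad s=N^{2\gamma}m.\tag{A.4}$$

Then $n\ll N$ and $T/n\le N^\gamma m$. Also $pn\ge N^{-\gamma}\sqrt d/m\gg1$ and $pns\ge N^\gamma\sqrt d$. So (A.3) holds, and Lemma A.1 gives a test with vanishing errors. But for small $\gamma$,

$$s\ll\sqrt d\qquad\text{and}\qquad p^jns^2\approx N^{3\gamma}\theta^jTm\ll d.$$

This contradicts Lemma A.2 if $j=1$, and Lemma A.3 if $j=2$.

**Part (c).** Suppose that a polynomial-time strategy has budget $T\ll d^{3/2}$. Put $n=\lfloor N^{-\gamma}d\rfloor$. Take a planted clique instance with $2n$ vertices and clique size $\lceil2pn\rceil\ll\sqrt n$. Under the alternative, the off-diagonal $n\times n$ block of its adjacency matrix has $(1+o(1))pn$ planted rows and $(1+o(1))pn$ planted columns, with probability $1-o(1)$.

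Apply Step 1 of Lemma A.3 to this block and append $d-n$ columns of noise. Up to total variation $o(1)$, the result is a problem $\mathrm{Mix}(n,s)$ with $c=0$ and $s=\alpha^2pn/2\approx N^{-\gamma}\sqrt d$. For small $\gamma$, (A.3) holds, so Lemma A.1 contradicts the conjecture. ∎

**Corollary 3.3.** Choose $n$ and $s$ by the argument leading to (A.4), with $j=2$. Then $K\ll n\ll N$, $s\ll\sqrt d$ and $ns^2\ll dK^2$. Stop the strategy after $\lceil10T\rceil$ pulls, and let $\ell\ll s$ be given by Theorem 3.2. Splitting each draw into $\ell$ samples leaves a separation of at least $1$. With probability $1-o(1)$, every component has $(1+o(1))n/K$ items and receives $(1+o(1))N/K$ arms. The environment is then in $\mathcal E$, and Theorem 3.2 gives a cut with probability at least $0.85-o(1)$. ∎

## B Analysis of PEC

Throughout, $N$ is large. An event holds *with high probability* (w.h.p.) if its failure probability decays faster than every power of $N$. Polynomially many such events hold together w.h.p. All lists $\mathcal D$ have polynomial size.

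By Chernoff's bound for sampling without replacement, w.h.p. every $S_n$ with $\theta n\ge\omega$ contains at least $\theta n/2$ arms of each group. We work on this event. Under the hypotheses of Theorem 4.1, all three parameter choices satisfy

$$\omega\le t\le m/\omega,\qquad n\le N,\qquad\theta n\ge\omega,\qquad\theta nt^2\ge\omega d.\tag{B.1}$$

### B.1 Separate, Pairwise and Extend

**Lemma B.1.** *(i) Suppose that for every $k\ne l$, some $e\in\mathcal D$ satisfies $\sqrt t\,|\langle\mu(k)-\mu(l),e\rangle|>4L$. Then Separate$(S,\mathcal D,t)$ is correct w.h.p.*

*(ii) Let $\hat v=v+\sqrt{2/J}\,\xi$, with $\xi\sim\mathcal N(0,I_D)$ and $J\|v\|^2\ge8L^2$. Then w.h.p.*

$$\Big\langle v,\frac{\hat v}{\|\hat v\|}\Big\rangle\ge\frac{\|v\|^2}{3(\|v\|+\sqrt{D/J})}.$$

*(iii) In dimension $D$, if $t\|\mu(k)-\mu(l)\|^2\ge L^3\sqrt D$ for all $k\neq l$, the Pairwise pilot is correct w.h.p.*

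*Proof.* (i) Given $\mathcal D$, each statistic has $\mathcal N(0,2)$ noise, which is at most $2L$ in absolute value w.h.p.

(ii) W.h.p., $|\langle v,\xi\rangle|\le L\|v\|$ and $\|\xi\|\le\sqrt D+L$. Since $L\sqrt{2/J}\le\|v\|/2$, we get $\langle v,\hat v\rangle\ge\|v\|^2/2$ and $\|\hat v\|\le\frac32(\|v\|+\sqrt{D/J})$.

(iii) Apply (ii) with $J=t$ to one arm of each of two groups. Put $s=t\|\mu(k)-\mu(l)\|^2$. The quantity in (i) is at least $s/(3\sqrt s+3\sqrt D)>4L$. ∎

**Lemma B.2.** *Under (B.1), Extend started from the true partition of $S_n$ returns $G^*$ w.h.p. It uses $O(Lt)$ pulls per arm, and $\lesssim T_0+d/(\theta t)$ pulls in total.*

*Proof.* The conditions (B.1) persist as $n$ grows. They imply $N/K\ge\theta N\ge\omega$ and $t^2\ge\omega dK/N$. Hence $J\ge8L^2$, and

$$\frac dJ\le\frac{4d}{\theta nt}+2\sqrt{\frac{dK}N}\le\frac{4t}\omega+\frac{2t}{\sqrt\omega}.$$

So $t'\le t$. Step 1 is feasible because each group has at least $\theta n/2$ arms in $S_n$. By Lemma B.1(ii), each difference of centers has projection at least $1/(3+3\sqrt{d/J})>4L/\sqrt{t'}$ on some vector of $\mathcal D$. Lemma B.1(i) then shows that step 3 is correct.

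One stage costs at most $KJ+2nt'\lesssim\sqrt{dKN}+N+d/(\theta t)$ pulls. There are $O(L)$ stages. ∎

### B.2 The Spectral pilot

**Lemma B.3.** *Let $Y=M+Z$ be an $n\times d$ matrix, with $Z$ standard Gaussian, $\operatorname{rank}M\le K\le\min(n,d)$, and $n,d\ge L^2$. Let $P$ project onto the top $K$ left singular vectors of $Y$, and let $\Pi$ project onto the row space of $M$. Then w.h.p. $\|Z\Pi\|\le3\sqrt n$ and $\|(I-P)M\|^2\le C(n+\sqrt{nd})$, for a numerical constant $C$.*

*Proof.* Lemma D.2 gives $\|Z\Pi\|\le3\sqrt n$ and $\|ZZ^\top-dI\|=O(n+\sqrt{nd})$. For a unit vector $x$,

$$x^\top(YY^\top-dI)x=\|M^\top x\|^2+2\langle M^\top x,\Pi Z^\top x\rangle+x^\top(ZZ^\top-dI)x.$$

The middle term is at most $\frac12\|M^\top x\|^2+18n$ in absolute value. So, for some $\beta=O(n+\sqrt{nd})$,

$$\tfrac12MM^\top-\beta I\preceq YY^\top-dI\preceq\tfrac32MM^\top+\beta I.$$

By the upper bound, all eigenvalues of $YY^\top-dI$ after the first $K$ are at most $\beta$. By the lower bound, $\|M^\top x\|^2\le4\beta$ for every unit vector $x\in\ker P$. ∎

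**Lemma B.4.** *In case (b) of Theorem 4.1, the Spectral pilot is correct w.h.p.*

*Proof.* Write $Y=M+Z$, where $M$ has rows $\sqrt t\mu_a$. Lemma B.3 applies, since $K\le1/\theta\le n$ and $K\ll m^2\ll d$. Let $Q$ project onto the top $K$ right singular vectors of $Y$.

Fix $k\ne l$ and let $v=\mu(k)-\mu(l)$. Let $n_k,n_l\ge\theta n/2$ be the sizes of these groups in $S_n$. Let $u\in\mathbb R^n$ be the unit vector proportional to $\mathbf 1_{G_k^*}/n_k-\mathbf 1_{G_l^*}/n_l$. Then $y=M^\top u$ is parallel to $v$, and

$$\|y\|^2=\frac{t\|v\|^2}{1/n_k+1/n_l}\ge\frac{\theta nt}4\ge\frac{\sqrt{\omega nd}}4.$$

Suppose $n\ge d$. Lemma B.3 applied to $Y^\top$ gives $\|(I-Q)y\|^2\le2C\sqrt{nd}\le\|y\|^2/4$. Hence $\|Qv\|\ge1/2$.

Suppose $n<d$. The vector

$$w=Y^\top Pu=y-M^\top(I-P)u+Z^\top Pu$$

lies in the range of $Q$. By Lemma B.3, both $\|(I-P)M\|$ and $\|Z\Pi\|$ are $O((nd)^{1/4})=o(\|y\|)$. Since $\Pi y=y$, we get $\langle w,y\rangle\ge\|y\|^2/2$. Also $\|w\|\le2\|y\|+\|Z\|\le2\|y\|+3\sqrt d$. Therefore

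$$\|Qv\|\ge\frac{\langle w,y\rangle}{\|w\|\,\|y\|}\ge\frac{\|y\|}{4\|y\|+6\sqrt d}.$$

In both cases, $t\|Qv\|^2\ge c\min(t,\theta nt^2/d)$ for a numerical constant $c>0$. We have $t\ge\omega\sqrt K$ and $\theta nt^2/d\ge\omega/\theta\ge\omega K$. So $t\|Qv\|^2\ge L^3\sqrt K$. The noise in later passes is independent of $Q$, and Lemma B.1(iii) applies in dimension $K$. ∎

### B.3 The Scan pilot

**Lemma B.5.** *In case (c) of Theorem 4.1, the Scan pilot is correct w.h.p. and uses $O(L)$ passes.*

*Proof.* Put $x_a=\sqrt t\mu_a$ and $\rho(a,a')=\max_{e\in\mathcal D}|\langle x_a-x_{a'},e\rangle|$. We show that the loop maintains the following property for all $a,a'\in S_n$:

$$\|x_a-x_{a'}\|>R\quad\Longrightarrow\quad\rho(a,a')\ge g.\tag{B.2}$$

Initially, Lemma B.1(ii), applied to the rescaled observations with $J=1$, gives $\rho\ge\omega/6\ge L^3$ for such pairs. The loop ends after $O(L)$ rounds, with $R<\sqrt t$ and $g=L^3-O(L^2)>4L$. At that point (B.2) and Lemma B.1(i) give correctness. It remains to analyze one round.

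**Step 1: the set $\Gamma$.** W.h.p. the first pass estimates $\rho$ within $2L$. So $\Gamma$ contains every pair with $\rho<g-4L$. Every pair in $\Gamma$ has $\rho<g$, and hence distance at most $R$ by (B.2).

**Step 2: uniform bounds.** For $u=(A,B)$, let $v_u=b^{-2}\sum_{(a,a')\in A\times B}(x_a-x_{a'})$. The vectors $\hat v_u$ and $\hat v'_u$ have law $\mathcal N(v_u,\frac2bI_d)$ and come from independent passes. Each of the inequalities

$$|\langle\hat v_u-v_u,e_w\rangle|\le L,\qquad|\langle v_u,\hat v'_w-v_w\rangle|\le L\|v_u\|,\qquad\|\hat v'_w-v_w\|\le\sqrt{2d/b}+L\tag{B.3}$$

fails with probability at most $2e^{-bL^2/4}$. Since $|\mathcal U|^2\le e^{4bL}$, they hold w.h.p. for all $u,w\in\mathcal U$.

We have $R^2\ge t\ge\omega$ and $d/b\le t^2/\omega$. So whenever $\|v_u\|,\|v_w\|\le R$, (B.3) gives

$$\|\hat v'_w\|\le\frac{3R^2}{\sqrt\omega},\qquad|\langle\hat v_u,\hat v'_w\rangle-\langle v_u,v_w\rangle|\le L\|\hat v'_w\|+LR\le\frac{R^2}{100}.\tag{B.4}$$

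**Step 3: the search succeeds.** For each $k\ne l$, fix $u_{kl}=(A,B)\in\mathcal U$ with $A\subset G_k^*$ and $B\subset G_l^*$. We claim that these pairs form a valid choice of $\mathcal W$.

Let $u$ be active. By Step 1, $v_u$ is an average of vectors of norm at most $R$, each equal to $0$ or to some $v_{u_{kl}}$. So $\|v_u\|\le R$, and (B.4) gives $\|v_u\|^2\ge0.19R^2$. One vector of the average has inner product at least $\|v_u\|^2$ with $v_u$. Write it as $v_w$ with $w=u_{kl}$. By (B.4),

$$\langle\hat v_u,e_w\rangle\ge0.18R^2/\|\hat v'_w\|\ge0.06\sqrt\omega\ge L^3.$$

**Step 4: any valid $\mathcal W$ restores (B.2).** Take arms of groups $k$ and $l$ at distance greater than $R/2$. If already $\rho\ge g-4L$, there is nothing to prove. Otherwise, Step 1 shows that all pairs of pilot arms from these two groups lie in $\Gamma$, and that their distance is at most $R$. By (B.4), $u_{kl}$ is active. So some $w\in\mathcal W$ has $\langle\hat v_{u_{kl}},e_w\rangle\ge L^3$. By (B.3), the new value of $\rho$ is at least $L^3-L\ge g-4L$. ∎

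### B.4 Proof of Theorem 4.1

The three pilots are correct w.h.p. by Lemmas B.1(iii), B.4 and B.5. Lemma B.2 then recovers $G^*$. Each arm is pulled $O(Lt)=O(Lm/\omega)$ times, which is below the cap for large $N$.

The pilot costs $O(Lnt)$ pulls. This is $\lesssim\sqrt d/\theta$ in case (a), $\lesssim d/(\theta^2m)$ in case (b), and $\lesssim d/(\theta m)$ in case (c). In each case the same quantity bounds the term $d/(\theta t)$ of Lemma B.2. These bounds on the number of pulls hold on every run. Only the Scan pilot takes more than polynomial time. ∎

## C Proof of Proposition 2.3

For each arm, let $B(t)=t\mu_a+W(t)$, where $W$ is an independent standard Brownian motion in $\mathbb R^d$. In the original model, $j$ pulls amount to observing $B(1),\dots,B(j)$.

In the random-effects model, the averages of the first $j$ and the first $j'$ pulls are jointly Gaussian. They have mean $\mu_a$ and covariance $(1/m+1/\max(j,j'))I_d$. The sequence of averages thus has the law of $(B(t_j)/t_j)_{j\ge1}$, where $t_j=jm/(j+m)$. So $j$ pulls amount to observing $B(t_1),\dots,B(t_j)$.

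Between two times at which it is known, $B$ is a Brownian bridge, whose law does not involve $\mu_a$. A learner who has observed $B$ at time $t$ can therefore sample it exactly at any earlier time. The first claim now follows from $t_j\le\min(j,m)$. The second follows from $t_{2j}\ge j$ for $j\le m/2$. ∎

## D Concentration inequalities

**Lemma D.1 (Bernstein).** *Let $S$ be a sum of independent centered variables bounded by $M$, with total variance at most $v$. Then $\mathbb P(|S|\ge y)\le2\exp(-y^2/(2v+2My/3))$. In particular, $|S|\le\sqrt{2vx}+Mx$ with probability at least $1-2e^{-x}$.*

**Lemma D.2 ([5]).** *With probability at least $1-2e^{-y^2/2}$, the $\min(n,d)$ singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt{\min(n,d)}+y$ of $\sqrt{\max(n,d)}$.*

**Lemma D.3 (matrix Bernstein, [18]).** *If $R$ is a $b\times b$ matrix with i.i.d. Bernoulli$(p)-p$ entries, then $\mathbb P(\|R\|\ge y)\le2b\exp(-y^2/(2pb+2y/3))$.*
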